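\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{\huge Quasi-Polynomial-Time Sketching of Categorical Data with Arbitrary Misses, at Fixed Rank and Polylogarithmic Word Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank Probit, Tobit and Logit models compress and impute incomplete categorical data. For a $D\times T$ matrix and fixed rank $d$, a number of entries nearly linear in $n:=D+T$ is known to suffice for imputation, however the misses are distributed. Computing the underlying estimator takes exponential time by known methods, while the guarantees for tractable norm-based surrogates call for $n^{2-\Theta(1/d)}$ entries once the dynamic range is large. This paper shows that $n^{1+b}$ entries and time $\exp\{(\log n)^{O(1)}\}$ suffice for every fixed $d$ and $b>0$, provided the benchmark factors have $(\log n)^{O(1)}$ bits per coordinate. The observations, positions and values alike, may be drawn independently from {\it any} distribution, and no model need be correct. For a class of bounded losses that includes the clipped negative log-likelihoods of Probit, Tobit and binary Logit, the risk comes within any fixed $\epsilon$ of that of the best such factors. For misclassification, $m\le n^2$ entries give at most four times the best error, plus $O(n^{1+b}/m)$. The algorithm works in batch, and keeps $O(n^b)$ vectors of length $d$ per datum instead of one. It rests on a decomposition of an arbitrary pattern of misses into lightly overlapping pieces, over which random walks spread in $O(\log\log n)$ steps. On such pieces, a semidefinite relaxation of polylogarithmic order is shown to be almost tight.
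\end{abstract}

\begin{IEEEkeywords}
Categorical data, sketching, informative misses, sign-rank, one-bit matrix completion, semidefinite relaxation.
\end{IEEEkeywords}

\section{Introduction}
Ratings, survey answers and coarse sensor readings take few values, and they are seldom complete. Categorical versions of principal component analysis summarize them by a vector $\bu_i\in\mathbb{R}^d$ for each of $D$ attributes and a sketch $\bpsi_t\in\mathbb{R}^d$ for each of $T$ data, so that $\bu_i^\top\bpsi_t$ explains entry $(i,t)$. Shen, Mardani and Giannakis~\cite{smg} developed this approach for blind Probit, Tobit and Logit models. They replaced the rank by the nuclear norm, and studied convergence of their iterates to stationary points. The question behind that work is whether a tractable method can match the {\it best} rank-$d$ model, from about as many entries as the model has parameters. Three obstacles stand in the way: (c1) misses are far from uniform, and often depend on the data; (c2) quantization hides amplitudes, so the latent matrix may have a huge dynamic range; and (c3) no model fits real data exactly.

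Earlier work settles the statistical side of this question. With $n:=D+T$, on the order of $dn\log n$ entries suffice for a sign predictor of rank $d$ to generalize under any distribution~\cite{saj}; see also~\cite{lw}. Exploiting such guarantees requires solving a rank-constrained problem, for which known algorithms take time exponential in $n$. Tractable estimators based on the nuclear norm or the max-norm~\cite{ss,dpbw,cz,klms} have sample bounds that grow at least polynomially with the dynamic range. Passing to another matrix with the same signs helps in special cases, such as rankings~\cite{hks}, but not in general. Already at rank three, and with $O(\log n)$-bit factors, there are sign patterns whose unit-margin representations all have max-norm $n^{\Omega(1)}$~\cite{hhl}. The best general guarantee in polynomial or quasi-polynomial time appears to come from combining~\cite{ss} with discrepancy bounds for halfspaces~\cite{mat,mnt}. It asks for $n^{2-\Theta(1/d)}$ entries, an exponent that approaches that of the full matrix as $d$ grows.

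The present paper lowers this exponent to $1+b$, for any fixed $b>0$, in quasi-polynomial time. The rank and the additive accuracy are fixed, the loss belongs to a class of bounded losses defined in Section~\ref{sec:pre}, and the benchmark is the best model whose factors have polylogarithmic word length. The last condition allows a dynamic range that exceeds every polynomial in $n$, and it covers the matrices of~\cite{hhl}. The core result is deterministic: {\it every} list of $m\le n^2$ observed entries can be summarized by $O(n^b)$ vectors per row and column, with loss close to that of the benchmark. For misclassification the guarantee is also multiplicative, so data generated without noise by such factors are sketched losslessly. Imputation bounds for independent observations from an arbitrary distribution then follow by counting.

The argument has three parts, each with its own ancestry. First, the pattern of misses is split into overlapping pieces on which walks spread in $O(\log\log n)$ steps. This is an algorithmic use of the $\alpha$-maximal graphs of Tomon~\cite{tomon}, analyzed in the manner of Lov\'asz and Simonovits~\cite{ls}. It plays the role of the decomposition in the subexponential algorithm for unique games~\cite{abs}, whose pieces are disjoint and mix far more slowly. Second, each piece is fitted by the correlation rounding of~\cite{brs,rt}. The generic analysis of that method pays polynomially for the number of values a variable can take, which here would void the result. Third, this cost is removed by partitioning the values of each variable into a bounded number of cells, without reference to its neighbors. Partitions of this type are known from semialgebraic regularity~\cite{fglnp,ty}, and a short derivation from Forster's transform~\cite{forster} is included. The decomposition lemma, the removal of that polynomial cost, and the resulting sketching and imputation guarantees are the contributions of this paper.

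Section~\ref{sec:pre} introduces the models and the sketches. Section~\ref{sec:split} splits the pattern of misses, and Section~\ref{sec:fit} fits the pieces. The main results are in Section~\ref{sec:perf}, followed by conclusions in Section~\ref{sec:conc}. The lemmas are proved in the Appendix.

\noindent\textit{Notation}: Bold letters stand for vectors and matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ sums the absolute entries. The indicator of an event is $\mathcal{I}(\cdot)$, and signs take values in $\{-1,0,1\}$. Logarithms are natural, including those in the entropy $H$ and the mutual information $I$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Preliminaries and Problem Statement}\label{sec:pre}
The input is a list of $m$ triples $(i_e,t_e,y_e)$, each reporting a value $y_e$ at row $i_e$ and column $t_e$ of a $D\times T$ matrix. Positions may repeat. It is assumed throughout that $m\ge n\ge 8$. A loss $\ell(y;\bu,\bpsi)\in[0,1]$ scores how well two vectors explain a value. The benchmark is
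\begin{equation*}
\text{(P1)}\quad \hat\cL^*:=\min_{\bu_i,\bpsi_t\in\cQ}\ \frac1m\sum_{e=1}^m\ell(y_e;\bu_{i_e},\bpsi_{t_e})
\end{equation*}
where the set $\cQ$ is specified by a word length $B\ge1$.

{\it (as1) $\cQ$ consists of the vectors in $[-2^B,2^B]^d$ whose coordinates are multiples of $2^{-B}$.}

Its size $q$ obeys $\log q\le 3dB$. This assumption restricts the benchmark and says nothing about the data. If the loss is a $2^B$-Lipschitz function of $\bu^\top\bpsi$, then real factors in $[-2^B,2^B]^d$ are covered too. Indeed, rounding them to word length $O(B+\log(d/\epsilon))$ changes the loss by at most $\epsilon$.

\subsection{Categorical models and their losses}
A {\it bi-affine form} is a function $[\bu^\top,1]\,\mathbf{M}\,[\bpsi^\top,1]^\top$, where $\mathbf{M}$ is any real matrix of order $d+1$.

\begin{definition}
A loss is $(\kappa,\epsilon)$-{\it simple} if for each $y$ there are $\kappa$ bi-affine forms such that $\ell(y;\cdot,\cdot)$ varies by at most $\epsilon$ over any set on which their signs are constant.
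\end{definition}

{\it (as2) The loss takes values in $[0,1]$ and is $(\kappa,\epsilon)$-simple, where $\kappa\ge1$ and $0<\epsilon\le1/2$.}

Running times count an evaluation of the loss to accuracy $\epsilon/10$ as one step. The models of~\cite{smg} fit this framework as follows.

\textit{Probit and Tobit.} Here $y=\mathcal{F}(\bu^\top\bpsi+\xi)$, with Gaussian noise $\xi$. The map $\mathcal{F}$ is a $J$-level quantizer (Probit), clips its argument to an interval (Tobit-I), or collapses an interval to one value (Tobit-II). The event $\mathcal{F}(\bu^\top\bpsi)=y$ is decided by comparing $\bu^\top\bpsi$ with at most three numbers. Hence the misclassification loss $\mathcal{I}(y\ne\mathcal{F}(\bu^\top\bpsi))$ is $(3,0)$-simple.

\textit{Logit.} With $J$ classes, stack the $J-1$ class vectors of a row into $\bu$, and pad $\bpsi$ to the same length. Whether $y$ is the most likely class, with ties broken by index, is decided by $J-1$ differences of scores. Misclassification is thus $(J-1,0)$-simple.

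\textit{Learning the quantizer.} Append $J-1$ thresholds $\eta_j$ to each $\bu_i$, and pad $\bpsi_t$. The difference between the original inner product and $\eta_j$ is bi-affine in the extended vectors. Misclassification is therefore $(J-1,0)$-simple even when every row has its own unknown quantizer. In this example and the previous one, $d$ denotes the padded length.

\textit{Likelihoods.} For Probit, Tobit and binary Logit with given thresholds and noise level, the negative log-likelihood is convex in $\bu^\top\bpsi$. After it is clipped to a bounded range and scaled to $[0,1]$, its sublevel sets remain intervals. The endpoints at levels $\epsilon,2\epsilon,\ldots$ show that it is $(2\lceil1/\epsilon\rceil,\epsilon)$-simple, however small the noise. The same holds for $(y-F(\bu^\top\bpsi))^2$, with $y\in\{0,1\}$ and any monotone link $F$ into $[0,1]$.

\subsection{Tagged sketches}
Solving (P1) to within a small additive constant is NP-hard. For $d=1$ and the loss $(1-y\,\mathrm{sign}(u\psi))/2$, this follows from the reduction of MAX-CUT to the cut norm in~\cite{an}. The sketch will therefore be allowed to hold several vectors.

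\begin{definition}
A {\it sketch of width $s$} gives each row and each column at most $s$ vectors from $\cQ$, which carry distinct tags from $\{1,\ldots,m\}$. Entry $(i,t)$ is explained by the two vectors with the smallest tag common to row $i$ and column $t$. If no tag is common, two zero vectors are used.
\end{definition}

The average loss of a sketch on the $m$ observations is denoted by $\hat\cL$. A sketch takes $O(s(dB+\log m))$ bits per row and column. The goal is to bring $\hat\cL$ close to $\hat\cL^*$ with $s$ a small power of $m$. That power is set by a parameter $a\in\{1,1/2,1/3,\ldots\}$.

\section{Splitting the Pattern of Misses}\label{sec:split}
View the observations as the edges of a bipartite multigraph whose nodes are the rows and columns, and discard isolated nodes. With $\deg(v)$ the degree in this graph, let $\vol(V):=\sum_{v\in V}\deg(v)/(2m)$. Edges will be removed in stages, but $\deg$ and $\vol$ stay fixed. Let $\cE(V)$ denote the edges not yet removed that have both ends in $V$. The {\it score} of a nonempty set $V$ is
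\begin{equation}\label{eq:score}
\rho(V):=\frac{|\cE(V)|}{m\,\vol(V)^{1+a}}.
\end{equation}
The exponent $1+a$ favors small dense sets. No efficient way to maximize \eqref{eq:score} is assumed, because a local maximum over a short list of moves is enough.

Suppose the graph $(V,\cE(V))$ has no isolated node. Let $P$ be the transition matrix of its simple random walk, and let $\pi$ be the stationary law proportional to the degrees in this graph. Let $h$ be the least even integer with $(1+a)^h\ge\log^2(2m)$, so that
\begin{equation}\label{eq:h}
2\le h\le 5a^{-1}\log\log(2m).
\end{equation}
For a starting node $v$, put $f_j(w):=P^j(v,w)/\pi(w)$. A {\it sweep set} is a union $A\cup A'$, where for some $v\in V$ and $0\le j<h$, the set $A$ is a possibly empty upper level set of $f_j$, and $A'$ is a nonempty upper level set of $f_{j+1}$. There are $O(h|V|^3)$ sweep sets.

\begin{algorithm}[t]
\caption{Splitting the observed entries}\label{alg:split}
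\begin{algorithmic}
\While{at least $\epsilon m$ edges remain}
\State Let $V$ be the set of all nodes.
\Repeat
\If{some $V\setminus\{v\}$ has a higher score than $V$}
\State Replace $V$ by that set.
\ElsIf{some sweep set has a higher score}
\State Replace $V$ by that set.
\EndIf
\Until{$V$ is unchanged}
\State Output the piece $(V,\cE(V))$, and remove its edges.
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:split} lists the procedure. Deleting a node that is isolated in $(V,\cE(V))$ raises the score, so the walk is well defined whenever sweep sets are examined.

\begin{lemma}\label{lem:split}
For every input, Algorithm~\ref{alg:split} runs in time polynomial in $m$ and $1/a$, and returns at most $m$ pieces such that: (i) fewer than $\epsilon m$ edges are left over; (ii) each node lies in at most $2m^a/\epsilon$ pieces; and (iii) in every piece, for all nodes $v$ and $w$,
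\begin{equation}\label{eq:mix}
P^h(v,w)\le 47^h\,\pi(w).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

For fixed $a$, the factor $47^h$ is polylogarithmic in $m$. The use of \eqref{eq:mix} is that correlation along edges must show up between independently chosen nodes.

\begin{lemma}\label{lem:global}
Let $(V,\cE)$ be a piece. Let $[K_{vw}]$ be a positive semidefinite matrix indexed by $V$, with nonnegative entries and $K_{vv}\le1$. Then
\begin{equation}\label{eq:global}
\frac1{|\cE|}\sum_{\{v,w\}\in\cE}K_{vw}\le47\Big(\sum_{v,w}\pi(v)\pi(w)K_{vw}\Big)^{1/h}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Categorical Subspace Learning on a Piece}\label{sec:fit}
\subsection{Coarsening the latent vectors}
Each latent vector has $q$ possible values, which may far exceed $n$. The next lemma lets the analysis work with a number of cells that depends on neither $B$ nor $n$.

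\begin{lemma}\label{lem:part}
For $0<\eta\le1/2$, put $p:=d+1$ and
\begin{equation}\label{eq:r}
r:=(22p)^{p\lceil2p^4\log(1/\eta)\rceil}.
\end{equation}
Every finitely supported law $\mu$ on $\mathbb{R}^d$ has a partition $\mathcal{A}_\mu$ of its support into at most $r$ cells, with the following property. For any two such laws $\mu,\nu$ and any bi-affine form, the products $A\times A'$ with $A\in\mathcal{A}_\mu$ and $A'\in\mathcal{A}_\nu$ on which the sign of the form is not constant have total $(\mu\times\nu)$-mass at most $\eta$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

It is essential that $\mathcal{A}_\mu$ depends on $\mu$ alone, since one partition must serve all the edges at a node. The algorithm never computes these partitions.

\subsection{Relaxation and rounding}
Take $r$ from \eqref{eq:r} with $\eta=\epsilon/\kappa$, and set
\begin{equation}\label{eq:L}
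L:=\big\lceil2\,(47r^2/\epsilon^2)^h\log q\big\rceil.
\end{equation}
Fix a piece $(V,\cE)$, and attach a variable $X_v\in\cQ$ to each node. The unknowns of the relaxation are probability laws for the tuples $X_W:=(X_v)_{v\in W}$ with $|W|\le L+1$. They must agree on overlaps, but need not come from one joint law. In addition, for every $|W|\le L-1$ and $x\in\cQ^W$, the matrix with entries
\begin{equation}\label{eq:psd}
\Pr(X_W=x,\ X_v=\alpha,\ X_w=\beta),
\end{equation}
indexed by $(v,\alpha)$ and $(w,\beta)$, must be positive semidefinite. Under these constraints one solves
\begin{equation*}
\text{(P2)}\quad\min\ \frac1{|\cE|}\sum_{e\in\cE}\E\,\ell(y_e;X_{i_e},X_{t_e}).
\end{equation*}
This is a semidefinite program of the kind used in~\cite{brs,rt}. Every assignment of vectors to nodes gives a feasible point.

To round a solution, go through all events $\{X_W=x\}$ of positive probability with $|W|\le L-1$. For each one, form the product of the conditional laws of the single variables. Fix the variables one at a time, without raising the expected loss under this product law. Keep the best assignment found.

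\begin{lemma}\label{lem:round}
Under (as1)--(as2), on every piece returned by Algorithm~\ref{alg:split}, the rounded assignment has average loss at most $4\epsilon$ above that of the best assignment in $\cQ^V$. It suffices to evaluate the loss to accuracy $\epsilon/10$, and to use a feasible point of (P2) within $\epsilon/2$ of optimal.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\noindent\textbf{Remark 1 (Computational cost):} Problem (P2) has size $(mq)^{O(L)}$ and a bounded feasible set. Constraint \eqref{eq:psd} asks that $\E[\mathcal{I}(X_W=x)f^2]\ge0$ for all $f=c+\sum_{v\notin W}f_v(X_v)$, where each $f_v$ sums to zero over $\cQ$. For independent uniform variables the left side equals $q^{-|W|}(c^2+\sum_v\E f_v^2)$. Hence the feasible set contains a ball of radius $(mq)^{-O(L)}$ around that point, within the affine space of consistent families. The ellipsoid method~\cite{gls} therefore returns an exactly feasible point of the required accuracy in time $(mq)^{O(L)}$. The same bound covers the rounding.

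\section{Performance Analysis}\label{sec:perf}
The complete scheme runs Algorithm~\ref{alg:split}, fits each piece as in Section~\ref{sec:fit}, and gives tag $j$ to the vectors found on the $j$-th piece. Its fit to the available entries is analyzed first, and imputation last.

\subsection{Additive error on arbitrary data}
\begin{proposition}\label{prop:add}
Under (as1)--(as2), for every list of $m$ observations, the scheme deterministically returns a sketch of width at most $2m^a/\epsilon$ with
\begin{equation}\label{eq:add}
\hat\cL\le\hat\cL^*+5\epsilon.
\end{equation}
Its running time is at most
\begin{equation}\label{eq:time}
\exp\Big\{B^2(\log m)^{Cd^6a^{-1}\log(\kappa/\epsilon)}\Big\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The width is given by Lemma~\ref{lem:split}(ii). An edge is removed with the first piece that contains both of its ends. The smallest common tag of an observed entry is therefore the index of its own piece, unless it is left over.

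Restrict a minimizer of (P1) to a piece $(V,\cE)$. By Lemma~\ref{lem:round}, the total loss of the sketch on $\cE$ exceeds that of this minimizer by at most $4\epsilon|\cE|$. The leftover edges contribute less than $\epsilon m$. Summing proves \eqref{eq:add}.

Finally, \eqref{eq:r} gives $\log(47r^2/\epsilon^2)\le Cd^6\log(\kappa/\epsilon)$. From \eqref{eq:h} and \eqref{eq:L},
\[
L\le B(\log m)^{Cd^6a^{-1}\log(\kappa/\epsilon)}.
\]
There are at most $m$ pieces, so Remark~1 yields \eqref{eq:time}.
\end{IEEEproof}

For binary data the tags can be dispensed with. This leaves an ordinary bilinear sketch, whose coordinates have polynomial word length.

\begin{corollary}\label{cor:bil}
Under (as1), let $\ell$ be the misclassification loss of the rule that predicts $+1$ if $\bu^\top\bpsi>0$, and $-1$ otherwise. For $0<\epsilon\le1/2$, one can find in time \eqref{eq:time}, with $\kappa=1$, vectors $\hat\bu_i,\hat\bpsi_t$ of dimension $O(dm^{2a}/\epsilon^3)$ whose average loss is at most $\hat\cL^*+6\epsilon$.
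\end{corollary}
\begin{IEEEproof}
Start from the sketch of Proposition~\ref{prop:add}, of width $s\le2m^a/\epsilon$. Append $1$ to each row vector, and $-2^{-2B-1}$ to each column vector. Predictions are unchanged, and all inner products now have magnitude in $[2^{-2B-1},d\,2^{2B+1}]$.

Hash the tags independently and uniformly to $\lceil s^2/\epsilon\rceil$ blocks of $d+1$ coordinates. Form $\hat\bpsi_t$ by adding each vector of column $t$ into the block of its tag. Form $\hat\bu_i$ likewise, after multiplying the vector with tag $j$ by $(d\,2^{4B+4})^{-j}$.

For a given entry, the expected number of collisions between a tag of its row and a different tag of its column is at most $\epsilon$. If there is none, $\hat\bu_i^\top\hat\bpsi_t$ is a sum over the common tags. The term with the smallest tag outweighs all the others together, and an empty sum gives the default prediction. The prediction then agrees with that of the sketch. The method of conditional expectations finds a hash with at most $\epsilon m$ collisions in total.
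\end{IEEEproof}

\subsection{Relative error and lossless sketching}
The exponent in \eqref{eq:time} grows as $\epsilon$ shrinks. For misclassification, this can be avoided by voting among several sketches. The reweighting used for this purpose is the smooth boosting of~\cite{bhk}.

\begin{proposition}\label{prop:rel}
Under (as1), let $\ell=\mathcal{I}(y\ne G(\bu,\bpsi))$ be $(\kappa,0)$-simple for some prediction rule $G$, with $\kappa\ge1$. For every list of $m$ observations, one can compute $\lceil500\log m\rceil$ sketches of width $O(m^a)$ whose plurality vote misclassifies at most a fraction $3\hat\cL^*$ of the observations. The running time is \eqref{eq:time} with $\epsilon=1/200$. In particular, every observation is reproduced when $\hat\cL^*=0$.
\end{proposition}
\begin{IEEEproof}
Let $g:=3m\hat\cL^*+1$. If $g>m$ there is nothing to prove. The value of $g$ may be taken as known, since one can try $g=1,\ldots,m$ and keep the best vote. Let $\mathcal{W}$ be the set of probability vectors $\mathbf{w}$ on the observations with all $w_e\le1/g$. Under any of them, a minimizer of (P1) has weighted error below $1/3$.

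Given $\mathbf{w}\in\mathcal{W}$, repeat observation $e$ exactly $\lceil100mw_e\rceil$ times. The new list has between $100m$ and $101m$ items, and its empirical law $\mathbf{w}'$ satisfies
\[
w(X)\le1.01\,w'(X),\qquad w'(X)\le w(X)+0.01
\]
for every set $X$ of observations. Apply Proposition~\ref{prop:add} to this list with $\epsilon=1/200$. Copies of an edge are removed together, so at most $m$ tags are used. The sketch has width $O(m^a)$, and its $\mathbf{w}$-weighted error is at most $1.01(1/3+0.01+0.025)<0.4$.

Run $R:=\lceil500\log m\rceil$ such rounds. In each round use $w_e=\min\{1/g,\ c\,1.04^{N_e}\}$, where $N_e$ counts the earlier sketches that err on $e$, and $c$ normalizes the weights. This is follow-the-regularized-leader over $\mathcal{W}$, with the entropy regularizer and rate $\theta=\log1.04$. For gains in $[0,1]^m$, its regret against any point of $\mathcal{W}$ is at most $\theta^{-1}\log m+\theta R$~\cite[Thm.~2.11]{sss}. This is less than $0.1R$.

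Consequently, under every $\mathbf{w}\in\mathcal{W}$, the $R$ sketches have average error below $1/2$. If $g$ observations each received at least $R/2$ wrong votes, the uniform law on them would contradict this. So all but at most $g-1$ observations have a correct majority.
\end{IEEEproof}

\subsection{Imputation under any distribution}
Suppose now that the triples are independent draws from an arbitrary unknown law. Positions may be distributed in any way, and may depend on the values. Let $\cL$ be the expected loss of a predictor on a fresh draw, and let $\cL^*$ be its minimum over factors $\bu_i,\bpsi_t\in\cQ$. Put
\[
\Delta:=n\,m^a(dB+\log m).
\]

\begin{proposition}\label{prop:gen}
Let the observations be i.i.d., and let $0<\delta<1$. Under (as1)--(as2), with probability at least $1-\delta$, the sketch of Proposition~\ref{prop:add} satisfies
\begin{equation}\label{eq:gen1}
\cL\le\cL^*+5\epsilon+C\sqrt{\frac{\Delta/\epsilon+\log(1/\delta)}{m}}.
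\end{equation}
Under the conditions of Proposition~\ref{prop:rel}, with probability at least $1-\delta$, the vote satisfies
\begin{equation}\label{eq:gen2}
\cL\le4\cL^*+C\,\frac{\Delta\log m+\log(1/\delta)}{m}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
There are at most $(mq+1)^{sn}$ sketches of width $s$. The first predictor thus belongs to a class that is fixed before the data are drawn, and whose log-cardinality is at most $C\Delta/\epsilon$. Add to this class a model attaining $\cL^*$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical losses in the class are within $C[(\Delta/\epsilon+\log(1/\delta))/m]^{1/2}$ of their means. Combining this with \eqref{eq:add} gives \eqref{eq:gen1}.

The votes form a class of log-cardinality at most $C\Delta\log m$. Put $z:=(\Delta\log m+\log(1/\delta))/m$. By the multiplicative Chernoff bounds, with probability at least $1-\delta$, every vote has $\cL\le1.1\hat\cL+Cz$, and also $\hat\cL^*\le1.1\cL^*+Cz$. Since $\hat\cL\le3\hat\cL^*$ and $3\times1.1^2<4$, \eqref{eq:gen2} follows.
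\end{IEEEproof}

\begin{corollary}\label{cor:main}
Fix $d$, $\kappa$, $\epsilon$ and $0<b\le1$. Let $B=(\log n)^{O(1)}$, and let the $m\le n^2$ observations be i.i.d. from any law. In time $\exp\{(\log n)^{O(1)}\}$, each of the following is achieved with probability at least $1-e^{-n}$:
\begin{enumerate}
\item[(i)] under (as1)--(as2), $\cL\le\cL^*+6\epsilon$, provided $m\ge n^{1+b}$ and $n$ is large enough;
\item[(ii)] under the conditions of Proposition~\ref{prop:rel}, $\cL\le4\cL^*+O(n^{1+b}/m)$.
\end{enumerate}
The predictor stores $O(n^b)$ vectors per row and column.
\end{corollary}
\begin{IEEEproof}
Take $a=1/\lceil3/b\rceil$ and $\delta=e^{-n}$. Then $m^a\le n^{2b/3}$, so $\Delta\log m=o(n^{1+b})$. Apply \eqref{eq:time}, \eqref{eq:gen1} and \eqref{eq:gen2}.
\end{IEEEproof}

No method can bring the sample exponent below one. Even at rank one, each line along the longer side of the matrix can carry an independent sign, which cannot be predicted until that line is sampled.

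\noindent\textbf{Remark 2 (Trading entries for time):} The bounds above are explicit in $a$, which may therefore shrink with $m$. Keep $d,\kappa,\epsilon$ fixed, $B=(\log n)^{O(1)}$ and $m\le n^2$. With $1/a=\lceil\sqrt{\log m}\,\rceil$, the guarantee in Corollary~\ref{cor:main}(i) is reached from $n^{1+o(1)}$ entries in time $\exp\{n^{o(1)}\}$. For any fixed $\beta>0$, taking $1/a$ to be a small multiple of $\log m/\log\log m$ reaches it from $n(\log n)^{O(1)}$ entries in time $\exp\{O(n^\beta)\}$.

\section{Conclusions and Future Directions}\label{sec:conc}
Low-rank categorical models were shown to be learnable under arbitrary misses from $n^{1+b}$ entries in quasi-polynomial time, for every fixed $b>0$. The result holds at fixed rank and additive accuracy, for bounded simple losses, and against factors of polylogarithmic word length. It needs no incoherence, no noise model and no knowledge of the sampling law. In this regime, the polynomial excess in the sample bounds of norm-based methods is thus not forced on quasi-polynomial algorithms.

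The scheme is not proposed as a practical one. The exponent in \eqref{eq:time} is large, the computation is in batch, and no numerical tests were run. It remains open whether polynomial time is possible, whether the dependence on the word length can be removed, and whether comparable regret bounds hold for entries that arrive in adversarial order.

\appendix

\noindent\textbf{Proof of Lemma~\ref{lem:split}:}
Each move shrinks $V$, and each piece removes at least one edge. Scores are compared exactly by raising them to the integer power $1/a$. This gives the running time and the number of pieces, while (i) is the stopping rule.

Consider a piece $(V,\cE)$ at the time it is output. The search started from a score of at least $\epsilon$, so $\rho(V)\ge\epsilon$. Let $\deg_\cE(v)$ be the degree of $v$ in the piece. Since deleting $v$ does not raise the score,
\[
1-\frac{\deg_\cE(v)}{|\cE|}\le\Big(1-\frac{\vol(\{v\})}{\vol(V)}\Big)^{1+a}\le1-\frac{\vol(\{v\})}{\vol(V)}.
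\]
Equivalently,
\begin{equation}\label{eq:deg}
2\pi(v)=\frac{\deg_\cE(v)}{|\cE|}\ge\frac{\vol(\{v\})}{\vol(V)}.
\end{equation}
The set $V$ contains an edge, so $\vol(V)\ge1/m$. Hence
\[
\deg_\cE(v)\ge\tfrac12\rho(V)\,\vol(V)^a\deg(v)\ge\frac{\epsilon\deg(v)}{2m^a}.
\]
Different pieces have disjoint edge sets, which proves (ii).

For (iii), write $\langle f,g\rangle:=\sum_w\pi(w)f(w)g(w)$, and let $\mathbf{1}_A$ be the indicator of a set $A$. The operator $P$ is self-adjoint for this inner product, and $f_{j+1}=Pf_j$. The number $\langle\mathbf{1}_A,P\mathbf{1}_{A'}\rangle$ is the probability that a random oriented edge of the piece runs from $A$ to $A'$. No sweep set has a higher score than $V$. Together with \eqref{eq:deg}, this shows that every sweep set $A\cup A'$ satisfies
\begin{equation}\label{eq:sweep}
\langle\mathbf{1}_A,P\mathbf{1}_{A'}\rangle\le\frac{|\cE(A\cup A')|}{|\cE|}\le\big(2\pi(A\cup A')\big)^{1+a}.
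\end{equation}

Fix the starting node. Let $\lambda:=\log(2m)$, so that $\pi(w)\ge e^{-\lambda}$ for all $w$. Define $c_j:=e\cdot17^j$, and define $\theta_j\in(0,1)$ by
\[
\frac{\theta_j}{1-\theta_j}=\frac{(1+a)^j}{\lambda},\quad\text{so that}\quad\theta_{j+1}=\frac{(1+a)\theta_j}{1+a\theta_j}.
\]
It will be shown by induction that, for $0\le j\le h$,
\begin{equation}\label{eq:ind}
\langle f_j,g\rangle\le c_j\langle1,g\rangle^{\theta_j}\quad\text{for all }g:V\to[0,1].
\end{equation}
For a given value of $\langle1,g\rangle$, the left side is maximized by a convex combination of the indicators of two consecutive upper level sets of $f_j$. As $x\mapsto x^{\theta_j}$ is concave, it suffices to check \eqref{eq:ind} on indicators of nonempty upper level sets. For $j=0$ the left side is at most $1$, while the right side is at least $e\cdot e^{-\lambda/(1+\lambda)}\ge1$.

Assume \eqref{eq:ind} for some $j<h$, and write $\theta:=\theta_j$. Let $A'$ be a nonempty upper level set of $f_{j+1}$, and set
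\[
x:=\pi(A'),\quad z:=x^{1/(1+a\theta)},\quad A:=\{f_j>c_jz^{\theta-1}\}.
\]
Then $x\le z$. Taking $g=\mathbf{1}_A$ in \eqref{eq:ind} gives $z^{\theta-1}\pi(A)\le\pi(A)^\theta$, whence $\pi(A)\le z$. By \eqref{eq:sweep}, the function $g:=\mathbf{1}_A\cdot P\mathbf{1}_{A'}$ has
\[
\langle1,g\rangle\le(4z)^{1+a}\le16z^{1+a}.
\]
Split $\langle f_j,P\mathbf{1}_{A'}\rangle$ into its parts on and off $A$. Use \eqref{eq:ind} for the first part, and $\langle1,P\mathbf{1}_{A'}\rangle=x$ for the second. The result is
\begin{align*}
\langle f_{j+1},\mathbf{1}_{A'}\rangle&\le c_j(16z^{1+a})^\theta+c_jz^{\theta-1}x\\
&\le17c_jz^{(1+a)\theta}=c_{j+1}x^{\theta_{j+1}},
\end{align*}
which completes the induction.

By the choice of $h$, one has $\theta_h/(1-\theta_h)\ge\lambda$, and so $1-\theta_h\le1/(1+\lambda)$. Taking $g=\mathbf{1}_{\{w\}}$ in \eqref{eq:ind} gives
\[
f_h(w)\le c_h\,\pi(w)^{\theta_h-1}\le e^2\,17^h\le47^h,
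\]
where the last step uses $h\ge2$. This is \eqref{eq:mix}.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:global}:}
Write $K_{vw}=\mathbf{z}_v^\top\mathbf{z}_w$. Expand each coordinate of the map $v\mapsto\mathbf{z}_v$ in a $\pi$-orthonormal eigenbasis of $P$, with eigenvalues $\lambda_k$. This gives weights $\omega_k\ge0$ such that, for every $j\ge0$,
\[
\sum_{v,w}\pi(v)P^j(v,w)K_{vw}=\sum_k\omega_k\lambda_k^j.
\]
The case $j=0$ shows that $\sum_k\omega_k\le1$, and the case $j=1$ is the left side of \eqref{eq:global}. Since $h$ is even, H\"older's inequality gives $\sum_k\omega_k\lambda_k\le(\sum_k\omega_k\lambda_k^h)^{1/h}$. Now bound the case $j=h$ using \eqref{eq:mix} and $K_{vw}\ge0$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:part}:}
The following form of Forster's theorem is used; see~\cite{hklm} and~\cite[Thm.~2.1]{dkt}. {\it Let $\mathbf{x}$ be a finitely supported, nonzero random vector in a Euclidean space $\mathcal{V}$. Suppose that $\Pr(\mathbf{x}\in\mathcal{U})<\dim\mathcal{U}/\dim\mathcal{V}$ for every nonzero proper subspace $\mathcal{U}$. Then there is an invertible linear map $\mathbf{A}$ of $\mathcal{V}$ such that $\mathbf{A}\mathbf{x}/\|\mathbf{A}\mathbf{x}\|_2$ has second-moment matrix $\mathbf{I}_{\mathcal{V}}/\dim\mathcal{V}$.}

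\textit{One step.} Draw $\bu$ from $\mu$, and let $\mathbf{x}:=[\bu^\top,1]^\top\in\mathbb{R}^p$. Choose a subspace $\mathcal{V}$ of least positive dimension with $\Pr(\mathbf{x}\in\mathcal{V})\ge\dim\mathcal{V}/p$. By minimality, the theorem applies conditionally on $\mathbf{x}\in\mathcal{V}$. Denote the resulting unit vector by $\bar\bu$.

A maximal $1/(10p)$-separated subset of the unit sphere of $\mathcal{V}$ has at most $(1+20p)^p$ points. Its Voronoi regions have diameter at most $1/(5p)$. Group the support points with $\mathbf{x}\in\mathcal{V}$ by the region of $\bar\bu$, and put all other points in one extra cell. This gives at most $(22p)^p$ cells, which depend only on $\mu$.

Do the same for $\nu$, obtaining $\mathcal{V}'$ and $\bar\bpsi$. Under $\mu\times\nu$, both lifted vectors fall in their subspaces with probability at least $1/p^2$. Condition on this event. A given bi-affine form then has the sign of $Z:=\bar\bu^\top\mathbf{M}'\bar\bpsi$, for some linear map $\mathbf{M}'$ from $\mathcal{V}'$ to $\mathcal{V}$. If $\mathbf{M}'=\mathbf{0}$, the sign is constant on the whole event. Otherwise scale to $\|\mathbf{M}'\|_F=1$. Then $|Z|\le1$, and independence gives
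\[
\E Z^2=\frac1{\dim\mathcal{V}\,\dim\mathcal{V}'}\ge\frac1{p^2}.
\]
Thus $|Z|\ge1/(2p)$ with conditional probability at least $3/(4p^2)$. On a product of two cells, $Z$ varies by at most $2/(5p)<1/(2p)$. In either case, the products of cells with constant sign have total mass at least $3/(4p^4)$.

\textit{Iteration.} Apply the same step to the conditional law on each cell, and continue to depth $N:=\lceil2p^4\log(1/\eta)\rceil$. The partitions still depend on one law each, and they have at most $r$ cells. Conditionally on a product of cells, $\mu\times\nu$ is the product of the two conditional laws. Each level therefore multiplies the mass of the products with nonconstant sign by at most $1-3/(4p^4)$. After $N$ levels this mass is at most $\eta$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:round}:}
Fix a feasible point of (P2), and let $\Lambda$ be its objective under the exact loss. The first step below follows~\cite{rt}, and the tensor products in the second follow~\cite{brs}.

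\textit{Conditioning.} Draw nodes $v,w_1,w_2,\ldots$ independently from $\pi$. For $0\le j\le L$, let $H_j$ be the mean of $H(X_v\,|\,X_{w_1},\ldots,X_{w_j})$. This involves at most $L+1$ variables, and lies in $[0,\log q]$. Hence $H_j-H_{j+1}\le(\log q)/L$ for some $j<L$. For this $j$, put $W:=\{w_1,\ldots,w_j\}$, draw $x$ from the law of $X_W$, and write $\omega:=(W,x)$. A subscript $\omega$ denotes conditioning on $X_W=x$. With
\[
\Gamma_\omega:=\sum_{v,w}\pi(v)\pi(w)\,I_\omega(X_v;X_w),
\]
the bound on $H_j-H_{j+1}$ reads
\begin{equation}\label{eq:mi}
\E\,\Gamma_\omega\le(\log q)/L.
\end{equation}

\textit{Covariances of cells.} Fix $\omega$, and let $\mu_v$ be the conditional law of $X_v$. Partition its support by Lemma~\ref{lem:part}, with $\eta=\epsilon/\kappa$. Let $\boldsymbol{\Sigma}_{vw}$ be the matrix of conditional covariances between the cell indicators of $X_v$ and those of $X_w$. Put $K_{vw}:=\|\boldsymbol{\Sigma}_{vw}\|_F^2$.

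By \eqref{eq:psd}, every sum of functions of single variables has a nonnegative conditional second moment. Such sums include their centered versions, so the block matrix $[\boldsymbol{\Sigma}_{vw}]$ is positive semidefinite. It is thus the Gram matrix of vectors $\mathbf{g}_{v,A}$, one for each node $v$ and cell $A$. In turn, $[K_{vw}]$ is the Gram matrix of the vectors $\sum_A\mathbf{g}_{v,A}\otimes\mathbf{g}_{v,A}$. Also $K_{vv}\le(\mathrm{tr}\,\boldsymbol{\Sigma}_{vv})^2\le1$. Pinsker's inequality and data processing give
\[
K_{vw}\le\|\boldsymbol{\Sigma}_{vw}\|_1^2\le2I_\omega(X_v;X_w).
\]
Since $\|\boldsymbol{\Sigma}_{vw}\|_1\le r\sqrt{K_{vw}}$, Lemma~\ref{lem:global} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:cov}
\frac1{|\cE|}\sum_{\{v,w\}\in\cE}\|\boldsymbol{\Sigma}_{vw}\|_1\le r\sqrt{47}\,(2\Gamma_\omega)^{1/(2h)}.
\end{equation}
By Jensen's inequality, \eqref{eq:mi} and \eqref{eq:L}, the mean of the right side over $\omega$ is at most $\epsilon$.

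\textit{Loss on an edge.} Consider an edge with row $v$, column $w$ and loss $\ell_e:=\ell(y_e;\cdot,\cdot)$. On each product of two cells, let $\underline\ell_e$ be the minimum of $\ell_e$ over that product. By Lemma~\ref{lem:part}, all $\kappa$ forms in (as2) have constant sign on each product, except on products of total $(\mu_v\times\mu_w)$-mass at most $\epsilon$. Off these exceptions, $\ell_e\le\underline\ell_e+\epsilon$. Moreover, $\underline\ell_e\in[0,1]$ depends only on the two cells, and the conditional joint law is supported in the product of the two supports. Therefore
\begin{align*}
\E_{\mu_v\times\mu_w}\ell_e&\le\E_{\mu_v\times\mu_w}\underline\ell_e+2\epsilon\\
&\le\E_\omega\,\underline\ell_e(X_v,X_w)+\|\boldsymbol{\Sigma}_{vw}\|_1+2\epsilon\\
&\le\E_\omega\,\ell_e(X_v,X_w)+\|\boldsymbol{\Sigma}_{vw}\|_1+2\epsilon.
\end{align*}
Average over the edges and over $\omega$. The first term averages to $\Lambda$ by consistency of the local laws, and the second to at most $\epsilon$ by \eqref{eq:cov}. So for some $\omega$, the product law has expected loss at most $\Lambda+3\epsilon$. The rounding examines this $\omega$.

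Since (P2) is a relaxation, $\Lambda$ exceeds the loss of the best assignment by at most $\epsilon/2+2\epsilon/10$. Using approximate losses during the rounding costs a further $2\epsilon/10$. The total excess is below $4\epsilon$.\hfill$\blacksquare$

\end{document}
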